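# Limits on admissible linear estimation of a binary response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose independent Bernoulli responses are observed at $n$ fixed points and their success probabilities are estimated under summed squared error. Brown and Meeden showed that a certain average of step functions, with weights determined by the data, is admissible. We ask how far this extends to linear estimators $AY+b$. If $A$ is nonnegative and irreducible and $n\ge5$, an admissible estimator must either pool all the observations or link each point to at most two neighbors. For the two resulting families, nonnegative eigenvalues are necessary for admissibility and, except on a ring of odd length, sufficient. For a large equally spaced design and arbitrary $A$, we show that every admissible linear or truncated linear estimator has mean squared error at least $cn^{-2/3}$ at one of four fixed linear response functions. This order is attained.

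*AMS subject classifications:* Primary 62C15; secondary 62C10, 62G08.

*Keywords and phrases:* admissibility, binary regression, kernel estimator, linear smoother.

**Contents**

1. Introduction
2. Notation and two families of estimators
3. Two ways to decide admissibility
4. Admissibility for linear estimators
5. A lower bound for the risk
6. Some examples
7. Final remarks

## 1. Introduction

We study the estimation of a success probability that varies with the level of a controlled factor. A regressogram partitions the levels into cells and reports the proportion of successes in each. Brown and Meeden (2012) averaged regressograms, using weights computed from the data, and proved by a stepwise Bayes argument that the result is admissible. In their simulations a triangular kernel estimator tended to do better when the response function was linear. That estimator is close to an average of regressograms with fixed weights (Scott, 1985). It is therefore natural to ask whether their theorem extends to fixed weights, or to other linear smoothers.

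For normal data with identity covariance, Cohen (1966) showed that $AY$ is admissible exactly when $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. In that model the least squares line and cubic smoothing splines are admissible. Brown and Farrell (1985) found the much smaller class of admissible linear estimators of Poisson means. For binomial data, Johnson (1971) treated a single probability, Olkin and Sobel (1979) proved admissibility results for several probabilities, and Brown (1981) gave a general complete class theorem. Kernel estimators for binary regression are compared in Signorini and Jones (2004), and linear shrinkage of many proportions is studied in Chen and Lei (2025). We know of no analogue of Cohen's theorem for binary regression.

Theorem 4.1 gives one for nonnegative irreducible matrices of size at least five. It is a necessary and sufficient condition except when the weights link the points in a ring of odd length. It implies that, on an equally spaced design of at least five points, the triangular kernel estimator is admissible exactly when its bandwidth is at most two spacings. Theorem 5.1 places no restriction on the matrix and allows truncation to $[0,1]$. It shows that on an equally spaced design no admissible estimator of this form has worst-case mean squared error of smaller order than $n^{-2/3}$, even over linear response functions.

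Section 2 sets out the notation and the two families of estimators that survive. Section 3 gives one tool for proving admissibility and one for disproving it. The characterization is in section 4 and the lower bound in section 5. Section 6 applies the results to kernel estimators and averages of regressograms, and section 7 notes what remains open.

## 2. Notation and two families of estimators

Let $x_1<\dots<x_n$ be fixed points of $[0,1]$, and let the $Y_i$ be independent Bernoulli variables with means $\theta_i=\theta(x_i)$. We call $i$ a site. Every vector in $[0,1]^n$ arises from a continuous piecewise linear response function, so we take this cube as the parameter space. The risk is
$$R(\theta,\delta)=E_\theta\|\delta(Y)-\theta\|^2,$$
and the mean squared error is $R/n$.

Call $\delta$ **improvable** if some estimator has no larger risk on $[0,1]^n$ and strictly smaller risk throughout $(0,1)^n$. An improvable estimator is inadmissible on every parameter space that meets the open cube. This includes the step functions of Brown and Meeden and the usual smoothness classes. An estimator taking a value outside $[0,1]^n$ is improvable by truncation.

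An estimator is **linear** if it equals $AY+b$ with $A=(a_{ij})$ and $b$ nonrandom. Put $s_i=2y_i-1$ and write
$$2(Ay+b)_i-1=F_i(s)=f_i+\sum_j a_{ij}s_j .$$
When $r_i=1-a_{ii}$ is nonzero we also write
$$F_i(s)=(1-r_i)s_i+r_iL_i(s),\qquad L_i(s)=h_i+\sum_{j\ne i}q_{ij}s_j. \tag{2.1}$$

Let $N_i=\{i\}\cup\{j:a_{ij}\ne0\}$, and draw an arrow from $i$ to each other member of $N_i$. The matrix is **irreducible** if every site can be reached from every other along arrows. If all arrows go both ways, as they do for a symmetric kernel, the estimator splits into irreducible blocks that use disjoint data.

A **pooling estimator** has the form
$$\delta_i(y)=(1-t_i)y_i+t_i\hat p,\qquad \hat p=\frac{\alpha+\sum_jy_j}{\alpha+\beta+n}, \tag{2.2}$$
where $\alpha,\beta\ge0$ and $t_i>0$.

A **chain estimator** is given, after a possible renumbering of the sites, by (2.1) with $r_i>0$ and
$$L_i(s)=\frac{\varphi(\ell_i)s_{i-1}+\varphi(\ell_{i-1})s_{i+1}}{\varphi(\ell_{i-1}+\ell_i)}. \tag{2.3}$$
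Here the $\ell_i$ are positive, and either $\varphi(x)=x$ at all sites or $\varphi(x)=\sinh x$ at all sites. In a **closed** chain the indices are read modulo $n$. In an **open** chain $s_0$ and $s_{n+1}$ are fixed signs, and $\ell_0$ and $\ell_n$ may be infinite, in which case (2.3) is read as a limit.

## 3. Two ways to decide admissibility

Consider the posterior means $\delta_\pi$ of those priors $\pi$ under which every $y$ has positive marginal probability. Let $\mathcal B$ be the set of their pointwise limits. It is closed, and product priors show that combining members of $\mathcal B$ on disjoint blocks gives a member of $\mathcal B$. The following elementary lemma takes the place of a stepwise Bayes argument.

**Lemma 3.1.** *Every $\delta\in\mathcal B$ is admissible. If $\delta\in\mathcal B$ and $0\le\tau_i\le1$, the estimator with coordinates $(1-\tau_i)y_i+\tau_i\delta_i(y)$ also belongs to $\mathcal B$.*

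*Proof.* Suppose the risk of $\delta+g$ nowhere exceeds that of $\delta$. Integrating against a prior $\pi$ with marginal $m$ gives
$$\sum_y m(y)\{\|g(y)\|^2+2\langle g(y),\delta(y)-\delta_\pi(y)\rangle\}\le0.$$
The sample space is finite. So for $\delta_\pi$ close enough to $\delta$, every term with $g(y)\neq0$ is positive. Hence $g=0$.

For the second statement, draw $\theta$ from $\pi$ and then draw $Y$. Independently at each site, let $\theta_i'=\theta_i$ with probability $\tau_i$, and let $\theta'_i=Y_i$ otherwise. Given $\theta'$, the $Y_i$ are independent Bernoulli$(\theta_i')$ variables, and $E(\theta_i'\mid Y)=(1-\tau_i)Y_i+\tau_i\delta_{\pi,i}(Y)$. Now take limits. □

In the other direction we use a Bernoulli version of the identities of Stein and Hudson (1978). If each $g_i(y)$ does not depend on $y_i$, then $E_\theta\, g_i(Y)(Y_i-\theta_i)=0$. Therefore
$$R(\theta,\delta+g)-R(\theta,\delta)=E_\theta\{\|\delta+g-Y\|^2-\|\delta-Y\|^2\}. \tag{3.1}$$

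Let $\delta$ take values in $[0,1]^n$ and set $c_i(y)=|\delta_i(y)-y_i|$. A **cycle** is a cyclic list of at least four distinct data points $y^k$, in which $y^k$ and $y^{k+1}$ differ in a single coordinate $i_k$. Put $c_k^+=c_{i_k}(y^k)$ and $c_k^-=c_{i_k}(y^{k+1})$.

**Lemma 3.2.** *If $\prod_kc_k^+\ne\prod_kc_k^-$ for some cycle, then $\delta$ is improvable.*

*Proof.* Reversing the cycle if necessary, assume that the first product is larger. Choose numbers $\gamma_k>c^-_{k-1}/c_k^+$ with product one, and positive $u_k$ with $u_k=\gamma_ku_{k-1}$. Then $c_k^+u_k>c_{k-1}^-u_{k-1}$ for every $k$.

For each $k$, add $\varepsilon u_k(2y^k_{i_k}-1)$ to $\delta_{i_k}$ at both $y^k$ and $y^{k+1}$. Identity (3.1) applies to this change. The expression in braces vanishes off the cycle, and at $y^k$ it equals
$$-2\varepsilon(c_k^+u_k-c^-_{k-1}u_{k-1})+\varepsilon^2(u_k^2+u_{k-1}^2).$$
This is negative for small $\varepsilon>0$. □

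Equality of the products is Kolmogorov's criterion for reversibility. It also appears as the compatibility condition for conditional distributions, as in Besag (1974).

The shortest cycles are the squares obtained by varying $s_i$ and $s_j$ with the other signs fixed. Suppose that on such a square $2\delta_i-1=F_i$ and $2\delta_j-1=F_j$, with $r_i,r_j\ne0$. Then $c_i=r_i(1-s_iL_i)/2$, and likewise for $j$. Write
$$L_i=u+q_{ij}s_j,\qquad L_j=v+q_{ji}s_i,$$
where $u$ and $v$ are affine functions of the other signs. Apart from a common nonzero factor, the two products are
$$\{(1-q_{ij})^2-u^2\}\{(1+q_{ji})^2-v^2\}\quad\text{and}\quad\{(1+q_{ij})^2-u^2\}\{(1-q_{ji})^2-v^2\}.$$
So if $\delta$ is not improvable,
$$q_{ji}(1+q_{ij}^2-u^2)=q_{ij}(1+q_{ji}^2-v^2). \tag{3.2}$$

**Lemma 3.3.** *Suppose $q_{ji}\ne0$ and (3.2) holds for all values of the other signs.*

*(a) If $|N_i|\ge4$, then $N_i=N_j$.*

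*(b) If $|N_i|\ge5$ and $|q_{ij}q_{ji}|<1$, then $q_{ij}=q_{ji}$, and either $u\equiv v$ or $u\equiv-v$.*

*Proof.* For distinct $l,l'$ outside $\{i,j\}$, the coefficients of $s_ls_{l'}$ and of $s_l$ in (3.2) give
$$q_{ji}q_{il}q_{il'}=q_{ij}q_{jl}q_{jl'},\qquad q_{ji}h_iq_{il}=q_{ij}h_jq_{jl}. \tag{3.3}$$
In case (a) the set $T=N_i\setminus\{i,j\}$ has at least two members. The first equation shows that $q_{ij}\ne0$ and that $q_{jl}\ne0$ for all $l\in T$. If $q_{jl'}\ne0$, the same equation with $l\in T\setminus\{l'\}$ shows that $q_{il'}\ne0$. Thus $N_i=N_j$.

In case (b) there are at least three ratios $q_{il}/q_{jl}$ with $l\in T$, and any two have product $q_{ij}/q_{ji}$. They therefore share a value $\rho$, with $\rho^2=q_{ij}/q_{ji}$. The second equation gives $h_i=\rho h_j$, so $u\equiv\rho v$. Now (3.2) reduces to $(1-\rho^2)(1-q_{ij}q_{ji})=0$, and $\rho=\pm1$. □

## 4. Admissibility for linear estimators

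Let $n\ge5$, let $A$ be irreducible with nonnegative off-diagonal entries, and suppose that $\delta=AY+b$ is not improvable. We first show that $\delta$ belongs to one of our two families. Its values lie in the cube, so $|f_i|+\sum_j|a_{ij}|\le1$. Hence
$$r_i>0,\qquad |h_i|+\sum_{j\ne i}q_{ij}\le1, \tag{4.1}$$
and (3.2) holds identically for every pair of sites.

**Some site has three or more neighbors.** Suppose $|N_i|\ge4$ for some $i$. Following arrows backward from $i$, Lemma 3.3(a) shows that all the $N_j$ coincide. Each is thus the set of all sites. Part (b) now applies to every pair, and positivity of the weights excludes $u\equiv-v$. So $(q_{ij})$ is symmetric with constant off-diagonal entries in each column. It follows that all $q_{ij}$ equal one number $q>0$, and all $h_i$ equal one number $h$. This is (2.2) with
$$\alpha=\frac{1+h-(n-1)q}{2q},\qquad\beta=\frac{1-h-(n-1)q}{2q},\qquad t_i=r_i(1+q).$$
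By (4.1), $\alpha,\beta\ge0$.

**Every site has at most two neighbors.** We begin with an observation about rings. Suppose that, with indices modulo $n$,
$$L_i=q_i^-s_{i-1}+q_i^+s_{i+1} \tag{4.2}$$
and $q_i^-+q_i^+=1$ for all $i$. Consider the cycle whose successive sets of successes are $\{1\},\{1,2\},\{2\},\dots,\{n\},\{n,1\}$. Its two products are $\prod(r_iq_i^-)^2$ and $\prod(r_iq_i^+)^2$. By Lemma 3.2,
$$\prod_iq_i^-=\prod_iq_i^+. \tag{4.3}$$

Next we show that all arrows go both ways. Suppose $q_{ji}>0=q_{ij}$. Number the sites of a shortest directed path from $i$ to $j$ as $1,\dots,p$, and read indices modulo $p$. Then $p\ge3$, and (3.2) gives $L_1^2\equiv1$. An affine function of signs with constant square has at most one nonzero coefficient, counting the intercept. So $L_1=s_2$.

If $L_k$ has the form (4.2) with weights summing to one, then (3.2) for the pair $k,k+1$ gives $v^2\equiv(1-q_{k+1,k})^2$. Since $v$ has a positive coefficient on $s_{k+2}$, the function $L_{k+1}$ has the same form. By induction no arrow leaves these $p$ sites, so $p=n$. But $q_1^-=0$ while every $q_k^+>0$, contrary to (4.3).

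The sites therefore form a path or a ring. There are no triangles, so the second equation in (3.3) gives $h_i=0$ at each site with two neighbors. At the ends of a path write $h_1=q_1^-s_0$ and $h_n=q_n^+s_{n+1}$, with $q_1^-,q_n^+\ge0$ and fixed signs $s_0,s_{n+1}$. Then (4.2) holds at every site. Whenever the denominator is nonzero, set
$$C_i^\pm=\frac{1+(q_i^\pm)^2-(q_i^\mp)^2}{2q_i^\pm}.$$
Equation (3.2) says that $C_i^+=C_{i+1}^-$. By (4.1), $C_i^\pm\ge1$, with equality exactly when $q_i^-+q_i^+=1$. So equality holds at all sites or at none.

If it holds at all sites, choose positive lengths with $q_i^+\ell_i=q_i^-\ell_{i-1}$. On a ring this is possible by (4.3). We obtain (2.3) with $\varphi(x)=x$.

If it holds at none, define the lengths by $\cosh\ell_i=C_i^+$ and $\cosh\ell_{i-1}=C_i^-$. Substitution gives
$$q_i^+\cosh\ell_i+q_i^-\cosh\ell_{i-1}=1,\qquad q_i^+\sinh\ell_i=q_i^-\sinh\ell_{i-1}.$$
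Solving these yields (2.3) with $\varphi=\sinh$. In both cases a zero intercept at an end corresponds to an infinite end length. Thus $\delta$ is a chain estimator.

**The eigenvalues.** Let $\psi=\varphi'/\varphi$, extended to $\infty$ by continuity. For either choice of $\varphi$,
$$\psi(a)+\psi(a')=\frac{\varphi(a+a')}{\varphi(a)\varphi(a')},\qquad \psi(a)-\psi(a+a')=\frac{\varphi(a')}{\varphi(a)\varphi(a+a')}. \tag{4.4}$$
For a pooling estimator put $\mu_i=1/t_i$. For a chain put $\mu_i=\{\psi(\ell_{i-1})+\psi(\ell_i)\}/r_i$, so that $\mu_ia_{i,i+1}=\mu_{i+1}a_{i+1,i}=1/\varphi(\ell_i)$. In both cases $\operatorname{diag}(\mu)A$ is symmetric, and $A$ has real eigenvalues.

A negative eigenvalue $\lambda$ is excluded by the familiar argument from the normal case. Let $w$ be a corresponding unit left eigenvector, and put $\zeta=w\cdot b/(1-\lambda)$. The component $w\cdot\delta$ has risk
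$$\lambda^2\operatorname{Var}(w\cdot Y)+(1-\lambda)^2(w\cdot\theta-\zeta)^2.$$
Replacing this component by the constant $\zeta$ would show that $\delta$ is improvable.

We now turn to sufficiency.

**Priors for pooling estimators.** Suppose the matrix of (2.2) has nonnegative eigenvalues, and put $\nu=\alpha+\beta+n$. Then
$$M=\operatorname{diag}(1/t_i-1)+\mathbf 1\mathbf 1^{T}/\nu$$
is positive semidefinite. If all $t_i\le1$, a beta prior on a common success probability and Lemma 3.1 show that $\delta\in\mathcal B$.

Otherwise, say $t_1>1$. Evaluating $M$ on the difference of two coordinate vectors shows that $t_j<1$ for all $j\ge2$. Define
$$\frac1\kappa=\alpha+\beta+\sum_{j\ge2}\frac1{1-t_j},\qquad w_j=\frac{\kappa}{1-t_j}.$$
Then $\sum_{j\ge2}w_jt_j=1-\kappa(\nu-1)$, and so
$$\kappa\alpha+\sum_{j\ge2}w_j\delta_j(y)=-\kappa y_1+(1+\kappa)\hat p. \tag{4.5}$$
Thus when $t_1=1+\kappa$, the matrix $M$ has a null vector with nonzero first coordinate. Increasing $t_1$ decreases $M_{11}$ and leaves the other entries fixed, so we must have $t_1\le1+\kappa$. By Lemma 3.1 and a passage to the limit, it suffices to treat $t_1=1+\kappa$ with $\alpha,\beta>0$.

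Draw $p$ from Beta$(\alpha,\beta)$ and put $m_j=t_jp+(1-t_j)(1-p)$. Given $p$, let $\theta_2,\dots,\theta_n$ be independent with mean $p$, with $\theta_j\in\{0,m_j,1\}$ and
$$P(\theta_j=m_j\mid p)=\frac{t_jp(1-p)}{m_j(1-m_j)}.$$
The remaining two probabilities are nonnegative because $m_j\ge t_jp$ and $1-m_j\ge t_j(1-p)$. Finally set
$$\theta_1=\kappa\alpha+\sum_{j\ge2}w_j\theta_j\in[0,1].$$

For $j\geq2$ we have $E\{\theta_j(1-\theta_j)\mid p\}=t_jp(1-p)$, so $E(\theta_j\mid p,y_j)=(1-t_j)y_j+t_jp$. Hence
$$E(\theta_1\mid p,y_2,\dots,y_n)=p+\kappa\Big\{\alpha+\sum_{j\ge2}y_j-(\nu-1)p\Big\}.$$
The term in braces has mean zero given $y_2,\dots,y_n$. So $Y$ has the same marginal distribution $m(y)$ as it would if every $\theta_i$ equaled $p$.

Fix $j\ge2$. Write $P_\theta(y_{-j})$ for the likelihood of the data other than $y_j$, and $P_p$ for the likelihood when all probabilities equal $p$. We claim that
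$$E\{\theta_j(1-\theta_j)P_\theta(y_{-j})\}=t_jE\{p(1-p)P_p(y_{-j})\}. \tag{4.6}$$
On the left only $\theta_j=m_j$ contributes. Let $S=\sum_{l\ne1,j}y_l$. Integrating out $\theta_2,\dots,\theta_n$ given $p$ produces the factor $t_jp^{S+1}(1-p)^{n-1-S}$. It also replaces $\theta_1$, in the likelihood of $y_1$, by
$$\kappa\alpha+w_jm_j+\sum_{l\ne1,j}w_l\{(1-t_l)y_l+t_lp\}=p+\kappa\{\alpha+S+1-\nu p\}.$$
The factor turns the prior of $p$ into Beta$(\alpha+S+1,\beta+n-1-S)$, under which the last term in braces has mean zero. This proves (4.6).

The left side of (4.6) equals $m(y)|E(\theta_j\mid y)-y_j|$, and the right side equals $t_jm(y)|\hat p-y_j|$. So $E(\theta_j\mid y)=\delta_j(y)$ for $j\ge2$. Equation (4.5) gives the same for $j=1$, and $\delta\in\mathcal B$.

**Priors for chains.** Let $\tilde A$ be $A$ with the signs of its off-diagonal entries reversed. For an open chain, or a closed chain of even length, conjugation by $\operatorname{diag}((-1)^i)$ shows that $A$ and $\tilde A$ have the same eigenvalues.

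Suppose the eigenvalues of $\tilde A$ are nonnegative. The Perron–Frobenius theorem, applied to $cI-\tilde A$ for large $c$, gives a positive vector $g$ with $\tilde Ag\ge0$. That is,
$$\mu_i-\psi(\ell_{i-1})-\psi(\ell_i)\ge\frac{g_{i-1}}{g_i\varphi(\ell_{i-1})}+\frac{g_{i+1}}{g_i\varphi(\ell_i)},$$
where $g_0=g_{n+1}=0$ for an open chain. Split each length between two sites as $\ell_i=\ell_i^++\ell_{i+1}^-$, in such a way that $\varphi(\ell_{i+1}^-)/\varphi(\ell_i^+)=g_{i+1}/g_i$. For an open chain also put $\ell_1^-=\ell_0$ and $\ell_n^+=\ell_n$. By (4.4) the inequality becomes $\mu_i\ge\psi(\ell_i^-)+\psi(\ell_i^+)$, or
$$r_i\le r_i^*:=\frac{\psi(\ell_{i-1})+\psi(\ell_i)}{\psi(\ell_i^-)+\psi(\ell_i^+)}.$$

By Lemma 3.1 it suffices to show that the chain estimator with $r_i=r_i^*$ lies in $\mathcal B$, for any choice of the $\ell_i^\pm$. We may assume that $\varphi=\sinh$ and that all lengths are finite. The case $\varphi(x)=x$ follows by scaling all lengths to zero, and infinite end lengths follow by a further limit.

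Introduce hidden signs $z_0,\dots,z_n$. For an open chain fix $z_0=s_0$ and $z_n=s_{n+1}$, and for a closed chain identify $z_0$ with $z_n$. Give $(z,s)$ probability proportional to
$$\prod_{i=1}^n(1+e^{-\ell_i^-}z_{i-1}s_i)(1+e^{-\ell_i^+}s_iz_i).$$
This is an Ising chain, whose conditional means are linear, as in Glauber (1963). Indeed, a sign whose neighbors $\sigma,\sigma'$ are at distances $a,a'$ has conditional mean
$$\frac{e^{-a}\sigma+e^{-a'}\sigma'}{1+e^{-a-a'}\sigma\sigma'}=\frac{\varphi(a')\sigma+\varphi(a)\sigma'}{\varphi(a+a')}.$$
Given $z$, the $Y_i$ are therefore independent Bernoulli variables with
$$2\theta_i-1=\frac{z_{i-1}/\varphi(\ell_i^-)+z_i/\varphi(\ell_i^+)}{\psi(\ell_i^-)+\psi(\ell_i^+)}.$$
Take the distribution of this $\theta$ as the prior. The same conditional mean formula and (4.4) give
$$\frac{E(z_i\mid s)}{\varphi(\ell_i^+)}=\{\psi(\ell_i^+)-\psi(\ell_i)\}s_i+\frac{s_{i+1}}{\varphi(\ell_i)},$$
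and there is a matching expression for $z_{i-1}$. Both remain valid at fixed ends. Adding them yields $E(2\theta_i-1\mid s)=(1-r_i^*)s_i+r_i^*L_i(s)$, as required.

**Theorem 4.1.** *Let $n\ge5$ and $\delta=AY+b$, where $A$ is irreducible with nonnegative off-diagonal entries.*

*(i) Unless $\delta$ is a pooling or chain estimator and all eigenvalues of $A$ are nonnegative, $\delta$ is improvable.*

*(ii) A pooling estimator, an open chain, or a closed chain of even length is admissible on $[0,1]^n$ if all eigenvalues of $A$ are nonnegative. A closed chain of odd length is admissible if all eigenvalues of $\tilde A$ are nonnegative.*

*Proof.* The two cases at the start of this section and the eigenvalue argument give (i). The priors just constructed place each estimator in (ii) in $\mathcal B$, and Lemma 3.1 applies. □

## 5. A lower bound for the risk

We now drop all conditions on $A$. Let $x_i=i/n$, and let $\delta$ be $AY+b$ with each coordinate truncated to $[0,1]$. This covers every admissible linear estimator, since such an estimator equals its truncation. Below, $c$ and $C$ denote positive absolute constants whose values may change.

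Let $\Theta_0$ consist of the four response functions $\frac12\pm\frac14$ and $\frac12\pm\frac x4$. Put $\xi_i=(1,x_i)\in\mathbb R^2$ and
$$e_i=f_i^2+\sum_ja_{ij}^2+\Big\|\xi_i-\sum_ja_{ij}\xi_j\Big\|^2 .$$

We first relate $e_i$ to the risk. Let $Z_i=F_i(s)-(2\theta_i-1)$. Adding variance and squared bias over $\Theta_0$ gives $\sum_{\theta\in\Theta_0}E_\theta Z_i^2\ge e_i/2$. Under each of these four functions the signs are independent with variance at least $3/4$, so $E Z_i^4\le C(EZ_i^2)^2$. By the Paley–Zygmund inequality, $Z_i^2\ge EZ_i^2/2$ with probability at least $c$. Since $2|\delta_i-\theta_i|\ge\min(|Z_i|,1/2)$, we obtain
$$\max_{\theta\in\Theta_0}R(\theta,\delta)\ge c\sum_i\min(e_i,1). \tag{5.1}$$
Also, if $\sigma$ is the sum of row $i$ of $A$, the Cauchy–Schwarz inequality gives
$$e_i\ge\frac{\sigma^2}{|N_i|}+(1-\sigma)^2\ge\frac1{|N_i|+1}. \tag{5.2}$$
So an accurate estimate must use many observations. Lemma 3.3 will force the sites that share these observations to receive nearly proportional weights.

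**Theorem 5.1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $x_i=i/n$. Every linear or truncated linear estimator $\delta$ is either improvable or satisfies*
$$\max_{\theta\in\Theta_0}\frac1nR(\theta,\delta)\ge cn^{-2/3}.$$

*Proof.* Suppose $\delta$ is not improvable. By (5.1) we may assume that $\sum_i\min(e_i,1)\le n^{1/3}$. Call site $i$ accurate if $e_i\le n^{-1/3}$. At most $n^{2/3}$ sites are inaccurate. For large $n$, every accurate site satisfies
$$r_i\ge\tfrac12,\qquad\sum_{l\ne i}q_{il}^2\le4n^{-1/3},\qquad|N_i|\ge5. \tag{5.3}$$

Let $i$ and $j$ be distinct accurate sites. For uniformly distributed signs, $P(|F_i|>1)\le EF_i^2\le n^{-1/3}$. So the truncation affects $\delta_i$ or $\delta_j$ on a fraction at most $8n^{-1/3}<1/4$ of the squares in directions $i,j$. Equation (3.2) holds on all the others.

A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of all sign vectors. To see this, fix the signs outside a monomial of highest degree. Hence (3.2) holds identically, and both parts of Lemma 3.3 apply whenever $q_{ji}\neq0$.

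It follows that the relation $i\in N_j$ divides the accurate sites into equivalence classes. For $i$ in a class $G$, the set $N_i$ consists of $G$ and some inaccurate sites. If $|G|\le n^{2/3}$, then (5.2) gives $e_i\ge n^{-2/3}/3$ throughout $G$.

Now let $|G|>n^{2/3}$ and fix $o\in G$. By Lemma 3.3(b), $|q_{oi}|=|q_{io}|$ has the same value for all $i\in G\setminus\{o\}$. By (5.3) its square is at most $8/n$. Outside columns $i$ and $o$, rows $i$ and $o$ of $(q_{ij})$ agree up to a common sign. Let $\Lambda$ be a line through the origin containing $\sum_{l\ne o}q_{ol}\xi_l$. Then $\sum_{l\ne i}q_{il}\xi_l$ lies within $8/\sqrt n$ of $\Lambda$, and so
$$\sqrt{e_i}\ge r_i\Big\|\xi_i-\sum_{l\ne i}q_{il}\xi_l\Big\|\ge\frac12\Big\{\operatorname{dist}(\xi_i,\Lambda)-\frac8{\sqrt n}\Big\}.$$

Take $\varepsilon=n^{-1/3}/12$. If $\xi_i$ and $\xi_j$ both lie within $\varepsilon$ of $\Lambda$, then $|x_i-x_j|=|\det(\xi_i,\xi_j)|\le3\varepsilon$. Hence at most $n^{2/3}/4+1\le|G|/2$ sites lie this close. For large $n$, the other sites of $G$ have $e_i\ge\varepsilon^2/16$.

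Counting the inaccurate sites as well, at least $n/2$ sites have $e_i\ge cn^{-2/3}$. The result follows from (5.1). □

The order cannot be raised. A regressogram with about $n^{1/3}$ nearly equal cells belongs to $\mathcal B$, and its mean squared error is $O(n^{-2/3})$ uniformly over any class with a bounded Lipschitz constant.

By comparison, the least squares line has mean squared error $O(n^{-1})$ over linear response functions. A suitably tuned local linear estimator has error $O(n^{-4/5})$ when the second derivative is bounded. For large $n$, both are improvable even after truncation.

## 6. Some examples

**Fixed averages of regressograms.** Brown and Meeden use partitions into $k+1$ intervals, each containing at least $m$ sites. Let $m\ge3$ and replace their weights by nonrandom ones. The resulting estimator is admissible exactly when a single partition receives all the weight.

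A single regressogram belongs to $\mathcal B$. If two partitions receive positive weight, one of them splits some irreducible block, which then has at least six sites. This block contains three mutually linked sites, so it is not a chain. Its first site always shares a cell with its second, but not always with its last. These two off-diagonal weights differ, so the block is not a pooling estimator either. Theorem 4.1 shows that it is improvable.

**Kernel estimators.** Let $K\geq0$ be even and nonincreasing on $[0,\infty)$. Put $K_{ij}=K(x_i-x_j)$ and
$$\delta_i=\frac{\sum_jK_{ij}y_j}{\sum_jK_{ij}}.$$
Suppose $n\ge5$ and every $K_{i,i+1}>0$. By Theorem 4.1, $\delta$ is admissible exactly when either all the off-diagonal $K_{ij}$ are equal, or $(K_{ij})$ is tridiagonal and positive semidefinite. The first case is a pooling estimator. The second is an open chain with $\varphi(x)=x$, $\ell_i=1/K_{i,i+1}$ and infinite end lengths. No other chain can occur, since a positive $K_{ij}$ with $|i-j|\ge2$ produces a triangle.

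On an equally spaced design, the triangular kernel with a bandwidth of $d$ spacings has $K_{ij}=(1-|i-j|/d)_+$. It is thus admissible exactly when $d\le2$. The widest admissible choice has interior weights $\frac14,\frac12,\frac14$.

The failure already appears when only two values of $\theta$ are estimated. If $a_{ji}>0$, $|N_i|\ge4$ and $N_i\ne N_j$, then (3.2) fails on some square. The improvement from Lemma 3.2 changes only $\delta_i$ and $\delta_j$.

**The size of the improvement.** One cycle gives a tiny gain, but cycles can be combined. Take the triangular kernel above, with $d$ a multiple of 8 and $n\ge4d$. We construct an estimator that is nowhere worse and that removes a fixed fraction of the risk at $\theta\equiv1/d$.

Choose $\lfloor n/(4d)\rfloor$ disjoint stretches of $4d$ consecutive sites. Divide each into 32 equal groups, and let $H,I,J$ be the 9th, 14th and 19th. The weights between $H$ and $I$, and between $I$ and $J$, lie in $[1/(4d),1/(2d)]$. Those between $H$ and $J$ vanish.

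Say that a stretch has type 0, 1, 2 or 3 if its successes consist of exactly one in each group of $\{H\}$, $\{H,I\}$, $\{H,I,J\}$ or $\{H,J\}$, respectively. Read types modulo 4. At type $k$, the sum of $c_i(y)$ over the coordinates whose change leads to type $k+1$ is at least $1/32$. The corresponding sum for type $k-1$ is at most 1, and it is zero when $k=0$.

Make the change in the proof of Lemma 3.2 on every such pair of data points, with $u_k=64^k$ for $k=0,1,2,3$. Each stretch having one of the four types then contributes at most $-\varepsilon/16+64^6d\varepsilon^2$ to the braces in (3.1). Other stretches contribute zero, and contributions add because they concern different coordinates. Taking $\varepsilon$ to be a small constant multiple of $1/d$ makes each nonzero contribution at most $-c/d$. The new estimator is thus nowhere worse.

At $\theta\equiv1/d$ each stretch has type 0 with probability at least $c$, so the risk falls by at least $cn/d^2$. The kernel estimator is unbiased there and its weights are at most $2/d$, so its risk is at most $2n/d^2$. The fraction saved is small, but it is bounded below uniformly in $n$ and $d$.

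## 7. Final remarks

The data dependent weights of Brown and Meeden are essential to their theorem. When cells contain at least three points, no nontrivial fixed average of their regressograms is admissible. On an equally spaced design, an admissible estimator that improves on the regressogram's worst-case rate over a class containing $\Theta_0$ cannot be linear or truncated linear.

The characterization leaves some cases open. On a ring of odd length there is a gap between the two eigenvalue conditions in Theorem 4.1, although such rings do not arise from the kernels or partitions of section 6. We have not classified blocks of fewer than five sites, matrices with negative off-diagonal weights, or matrices that do not split into irreducible blocks. Theorem 5.1 applies to all of these. Neither theorem covers a bandwidth chosen from the data.
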